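# Lower Bounds on the Number of Random Projections in Sparse Distribution Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse distribution tomography learns an $m\times n$ dictionary with symmetric $\alpha$-stable sources from the dispersions of $L$ projections of the data. Counting parameters suggests $L\approx mn$. We ask how large $L$ must be for one set of Gaussian directions to identify all dictionaries. For $m\ge3$, $n\ge2$ and $\alpha\in(0,2)\setminus\{1\}$, we prove that this happens with probability one if and only if $L\ge2mn$. For $\alpha<1$, even local identifiability has probability zero when $L<(2m-1)n$, and it has probability one from that value on. For $1<\alpha<2$, identifiability has probability zero when $L<2mn-m-n(4+\frac23\log_2m)$. Thus the parameter count is asymptotically too small by a factor of two as $m$ and $n$ grow. The lower bounds exploit the singularity of $|t|^\alpha$ at the origin, combined for $\alpha>1$ with an integrality theorem for characteristic classes.

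## 1. Introduction

Consider the task of recovering an $m\times n$ matrix $A$ from observations of

$$y=Ax, \tag{1}$$

where the entries of $x$ are i.i.d. symmetric $\alpha$-stable (SαS) variables with $0<\alpha<2$. Each projection $u^\top y$ is again SαS, with dispersion proportional to $\|A^\top u\|_\alpha^\alpha$. Pad et al. (2017) proved that these dispersions, taken over all $u$, determine any $A$ with pairwise linearly independent columns, up to the order and signs of the columns. Their algorithm, SparsDT, draws Gaussian directions $u_1,\dots,u_L$ and fits $B$ to an empirical version of

$$\|B^\top u_\ell\|_\alpha^\alpha=\|A^\top u_\ell\|_\alpha^\alpha,\qquad \ell=1,\dots,L. \tag{2}$$

They justify the passage to finitely many directions informally: since $A$ has $mn$ entries, some $L\ge mn$ should do. We study how far their uniqueness theorem can be strengthened in this way.

**Prior work:** For $n=1$, system (2) is real phase retrieval, where $2m-1$ directions are necessary and generically sufficient (Balan et al., 2006). For analytic models with $r$ parameters, $2r+1$ generic measurements suffice (Sontag, 2002). Dym & Gortler (2022) and Amir et al. (2023) developed this principle for invariant features, including sums of ridge functions. Our upper bounds follow their dimension-counting argument. The lower bounds of Amir et al. equal the number of parameters, and they ask whether the factor-two gap can be closed.

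Topological obstructions are known to double the number of measurements in quantum tomography (Heinosaari et al., 2013). They also constrain $k$-regular maps, for which the images of any $k$ points must be linearly independent (Blagojević et al., 2021). System (2) asks for less than independence, since only relations with at most $n$ coefficients of each sign matter. Real measurement problems can also beat their dimension count. Vinzant (2015) found such an example in complex phase retrieval, and her conjecture on random designs one measurement below the count was settled only recently (Li, 2026). For (2) with $n\ge2$ and $\alpha\neq1$, we know of no published lower bound beyond $mn$.

**Main contributions:** Let $m\ge3$ and $n\ge2$, and draw $L$ independent Gaussian directions. We prove the following.

1. For $\alpha\ne1$, the directions identify all dictionaries with probability one if and only if $L\ge2mn$.
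2. For $\alpha<1$, the probability that they identify all dictionaries *locally* jumps from zero to one at exactly $L=(2m-1)n$.
3. For $1<\alpha<2$, they almost surely confuse two inequivalent dictionaries when $L<2mn-m-n(4+\frac23\log_2m)$.

These statements concern guarantees that are uniform over dictionaries. The confused pairs depend on the directions.

**Organization:** Section 2 fixes the definitions. Section 3 states the theorems and explains the constructions. Section 4 evaluates the bounds at the sizes used by Pad et al., and Section 5 lists what remains open. The proofs are in the appendices.

## 2. Preliminaries and problem formulation

Throughout, $m\ge3$, $n\ge2$, and $\alpha\in(0,2)$ is known. We write $a_j$ for the $j$th column of $A$, and $p^\perp$ for the hyperplane orthogonal to $p$. "Almost every" refers to Lebesgue measure, so it means the same as "almost surely" for Gaussian directions.

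### 2.1. Definable sets

A set is *definable* if it can be described using real constants, arithmetic, inequalities, the exponential function, logical connectives and quantifiers over real variables. The graph of $|t|^\alpha$ is an example. These sets form an o-minimal structure (Wilkie, 1996). They therefore have a dimension, which agrees with the usual one on manifolds and has the following properties (van den Dries, 1998, Chapters 3 and 4).

- **(D1)** A definable subset of $\mathbb R^k$ has dimension less than $k$ if and only if it has empty interior, and if and only if it has measure zero.
- **(D2)** Definable maps do not increase dimension. If all fibers of a definable map $X\to X'$ have dimension at most $e$, then $\dim X\le\dim X'+e$.

In particular, a dense definable subset of $\mathbb R^k$ has full measure.

### 2.2. Problem formulation

A *dictionary* is an $m\times n$ matrix with pairwise linearly independent columns. Two dictionaries are *equivalent* if they differ by a signed permutation of columns. We absorb the source dispersion into $A$, so that $u^\top y$ has dispersion

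$$\gamma_A(u)=\sum_{j=1}^n|a_j^\top u|^\alpha .$$

A *design* is a tuple $U=(u_1,\dots,u_L)\in\mathbb R^{mL}$, and $\Phi_U(A)=(\gamma_A(u_\ell))_{\ell\le L}$. The design is

- *identifying* if any two dictionaries with the same image under $\Phi_U$ are equivalent;
- *locally identifying* if every dictionary has a neighborhood on which $\Phi_U$ is injective.

The first property implies the second, because the finite group of signed permutations acts freely on the open set of dictionaries. The cost function of SparsDT depends on its argument only through $\Phi_U$. Two dictionaries with the same image therefore receive the same cost, whatever the data.

## 3. The number of projections for SαS dictionaries

### 3.1. The threshold for almost sure identification

The first result, proved in Appendix A, gives the exact size of a random design that retains the uniqueness theorem of Pad et al. with probability one.

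**Theorem 1** *Let $m\ge3$, $n\ge2$ and $\alpha\in(0,2)\setminus\{1\}$. If $L\ge2mn$, almost every design is identifying. If $L<2mn$, there is a nonempty open set of designs that are not identifying.*

**Remark 1** *The value $\alpha=1$ must be excluded, since no finite design works there. Choose $p$ not orthogonal to any nonzero $u_\ell$, and $q$ independent of $p$. For small $\epsilon$, the column pairs $p\pm\epsilon q$ and $p\pm2\epsilon q$ both contribute $2|p^\top u_\ell|$ to the $\ell$th dispersion. This is the argument of Amir et al. (2023) for piecewise linear activations.*

**Remark 2** *If $\alpha\ne1$ and $A$ is fixed before the directions are drawn, then $mn+1$ directions almost surely separate $A$ from every inequivalent dictionary (see Appendix A). The factor two is the price of one design that serves every $A$.*

### 3.2. Almost sure failure

Theorem 1 leaves open whether failure below $2mn$ is a rare event. The next two theorems show that it soon becomes certain. The first is proved in Appendix B.

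**Theorem 2** *Let $m\ge3$, $n\ge2$ and $0<\alpha<1$. If $L\ge(2m-1)n$, almost every design is locally identifying. If $L<(2m-1)n$, almost every design fails to be locally identifying, and hence fails to be identifying.*

The construction uses the derivative of $\gamma_A$ with respect to $A$. Put $\psi(t)=|t|^{\alpha-2}t$, and call a function $u\mapsto\psi(p^\top u)\,h^\top u$ a *dipole* based at $p$. For $m\times n$ matrices $P$ and $H$,

$$D_{P,H}(u):=\sum_{j=1}^n\psi(p_j^\top u)\,h_j^\top u=\lim_{t\to0}\frac{\gamma_{P+tH}(u)-\gamma_P(u)}{\alpha t}. \tag{3}$$

This holds off the hyperplanes $p_j^\perp$. For $\alpha>1$ it holds everywhere, with $\psi(0)=0$.

By linear algebra, $H$ can produce sign changes near $mn-1$ prescribed directions. When $\alpha<1$, the function also changes sign across its poles $p_j^\perp$, and each pole can be placed through $m-1$ further directions. This accounts for $(2m-1)n-1$ directions in all.

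**Remark 3** *The dictionary at which local injectivity fails is explicit. For a Gaussian design of size $(2m-1)n-1$, its columns are the unit normals to $n$ disjoint groups of $m-1$ directions. They are independent and uniform on the sphere, so the failure does not rely on unusually coherent atoms.*

When $\alpha>1$, dipoles are continuous and this mechanism disappears. We restore it by merging atoms in clusters of two or three, which brings out the singular derivatives of $\psi$. The result is proved in Appendix C.

**Theorem 3** *Let $m\ge3$, $n\ge2$ and $1<\alpha<2$. Let $b$ be the number of ones in the binary expansion of $m-3$, and write $n=n_1+2n_2+3n_3$ with nonnegative integers $n_i$. If*

$$L<L_0:=n_1m+n_2(3m-2)+n_3(6m-12-2b), \tag{4}$$

*then almost every design fails to be identifying. In particular, this holds for $L\le mn$ and for $L<2mn-m-n(4+\frac23\log_2m)$.*

## 4. Numerical values of the bounds

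Table 1 evaluates the theorems at the sizes of the synthetic and image experiments of Pad et al. (2017).

| Dictionary size | $16\times24$ | $49\times248$ |
|---|---|---|
| Parameter count $mn$ | 384 | 12152 |
| Almost sure failure below this $L$, for $1<\alpha<2$ | 624 | 22613 |
| Almost sure failure below this $L$, for $0<\alpha<1$ | 744 | 24056 |
| Least $L$ with almost sure identification, for $\alpha\ne1$ | 768 | 24304 |

*Table 1.* Numbers of Gaussian directions. The second row uses $(n_1,n_2,n_3)=(0,0,8)$ and $(0,1,82)$.

SparsDT redraws its directions during optimization. The bounds describe the cost function of a single draw, and do not rule out success through redrawing.

## 5. Summary and future work

For $m\ge3$, $n\ge2$ and $\alpha\ne1$, almost sure identification of all dictionaries takes exactly $2mn$ random projections. For $\alpha<1$, local identification takes exactly $(2m-1)n$.

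Two questions remain. We have not determined the least $L$ at which the probability of identification becomes positive; it lies between the bound of Theorem 2 or 3 and $2mn$. Our theorems also allow a null set of exceptional designs below these bounds, although any such design would be spoiled by an arbitrarily small perturbation.

## A. Proof of Theorem 1

Assume $\alpha\ne1$. We begin with two standard tools.

**Lemma 1** *Let $p_1,\dots,p_J$ be nonzero, pairwise linearly independent vectors in a Euclidean space, and let $Q_1,\dots,Q_J$ be polynomials. If $\sum_j|p_j^\top u|^{\alpha-2}Q_j(u)$ vanishes on a nonempty open set, then every $Q_j$ is zero.*

*Proof:* Suppose $Q_1\ne0$. Choose $u$ in the open set with $Q_1(u)\ne0$ and all $p_j^\top u\ne0$. The vectors $p_j/(p_j^\top u)$ are distinct and nonzero, so there is a $v$ for which the numbers $\tau_j=p_j^\top v/p_j^\top u$ are distinct and nonzero. Near $t=0$,

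$$\sum_j|p_j^\top u|^{\alpha-2}\,Q_j(u+tv)\,(1+\tau_jt)^{\alpha-2}=0 .$$

Continue this identity along a complex loop based at $0$ that winds once around $-1/\tau_1$ and around no other $-1/\tau_j$. The first term is multiplied by $e^{2\pi i\alpha}\ne1$, and the others are unchanged. Subtracting the two identities at $t=0$ gives $Q_1(u)=0$, a contradiction. □

**Lemma 2** *Let $(Z_\theta)_{\theta\in\Theta}$ be a definable family of subsets of $\mathbb R^m$, each with empty interior. If $L>\dim\Theta$, then for almost every design no $Z_\theta$ contains all of $u_1,\dots,u_L$.*

*Proof:* By (D1) and (D2), the set of pairs $(\theta,U)$ with $U\in Z_\theta^L$ has dimension at most $\dim\Theta+L(m-1)<mL$. Its projection to $\mathbb R^{mL}$ is therefore null. □

**Sufficiency.** Let $A,B$ be inequivalent dictionaries. After collecting parallel columns, $\gamma_A-\gamma_B$ is a nonempty sum $\sum_jw_j|p_j^\top u|^\alpha$ with $w_j\ne0$ and pairwise independent $p_j$. By Lemma 1 with $Q_j=w_j(p_j^\top u)^2$, its zero set has empty interior.

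Scaling $A$ and $B$ together does not change this zero set. We may thus apply Lemma 2 to the pairs with $\|A\|_F^2+\|B\|_F^2=1$, a family of dimension $2mn-1$. Applying it instead with $A$ fixed and $B$ free proves Remark 2.

**Necessity.** It suffices to treat $L=2mn-1$, since deleting directions preserves failure. Write $u=(x,s,v)\in\mathbb R^2\times\mathbb R\times\mathbb R^{m-3}$. Set $\sigma_j=1$ for $j\le n$ and $\sigma_j=-1$ for $j>n$. Choose pairwise independent $c_1,\dots,c_{2n-1}\in\mathbb R^2$ such that

$$g(x):=\sum_{j<2n}\sigma_j|c_j^\top x|^\alpha>0\qquad\text{for all }x\ne0 .$$

Since $n\ge2$, this holds whenever $c_{n+1},\dots,c_{2n-1}$ are short enough. Pad the $c_j$ with zeros, and put

$$A=(c_1,\dots,c_n),\qquad B=(c_{n+1},\dots,c_{2n-1},e_3).$$

Then $\gamma_A(u)-\gamma_B(u)=g(x)-|s|^\alpha$. With $\rho=g^{1/\alpha}$, this difference vanishes on

$$Z=\{(x,\pm\rho(x),v): c_j^\top x\ne0\text{ for all }j\}.$$

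Near each such point it is smooth jointly in $(A,B,u)$.

We claim that its gradients with respect to $(A,B)$, at the points of $Z$, span a space of dimension at least $2mn-1$. After absorbing signs, a vector orthogonal to all these gradients is a tuple $(h_1,\dots,h_{2n})$ with

$$\sum_{j<2n}\psi(c_j^\top x)\,h_j^\top u+\psi(s)\,h_{2n}^\top u=0\qquad\text{on }Z .$$

Write $h_j=(\xi_j,\beta_j,\zeta_j)$ in the coordinates $(x,s,v)$. Adding and subtracting the equations for $s=\pm\rho(x)$ gives

$$\sum_{j<2n}\psi(c_j^\top x)\left(\xi_j^\top x+\zeta_j^\top v+\beta_{2n}\sigma_jc_j^\top x\right)=0, \tag{5}$$

$$\sum_{j<2n}\beta_j\psi(c_j^\top x)=-\rho(x)^{\alpha-2}\left(\xi_{2n}^\top x+\zeta_{2n}^\top v\right). \tag{6}$$

Lemma 1, applied to (5) in the variables $(x,v)$, yields $\zeta_j=0$ and $\xi_j=-\beta_{2n}\sigma_jc_j$ for $j<2n$. The left side of (6) does not depend on $v$, so $\zeta_{2n}=0$.

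Now fix $j<2n$ and a nonzero $x_0\perp c_j$. Subtract the instances of (6) at $x_0\pm tc_j$, and let $t\downarrow0$. The left side becomes $2\beta_j(t\|c_j\|^2)^{\alpha-1}+O(t)$. The right side is $O(t)$, because $g(x_0)>0$, the $j$th term of $g$ takes the same value at both points, and its other terms are smooth near $x_0$. As $\alpha-1<1$, we get $\beta_j=0$. This holds for every $j<2n$, so (6) forces $\xi_{2n}=0$. The tuple is thus determined by $\beta_{2n}$, which proves the claim.

Choose $u_1,\dots,u_{2mn-1}\in Z$ with linearly independent gradients. By the implicit function theorem, every design $U'$ near this one admits a pair $(A',B')$ near $(A,B)$ with $\Phi_{U'}(A')=\Phi_{U'}(B')$. Such matrices are dictionaries, and they are inequivalent because $\gamma_A(e_3)\ne\gamma_B(e_3)$. □

## B. Proof of Theorem 2

**Sufficiency.** For a dictionary $P$ and a matrix $H\ne0$, let $Z_{P,H}$ be the union of the hyperplanes $p_j^\perp$ and the zero set of $D_{P,H}$. It has empty interior, by Lemma 1 with $Q_j=(p_j^\top u)(h_j^\top u)$. Rescaling the columns of $P$ and $H$, we can normalize to $\|p_j\|=1$ and $\|H\|_F=1$ without changing $Z_{P,H}$. The family then has dimension

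$$(m-1)n+(mn-1)=(2m-1)n-1 .$$

Suppose $\Phi_U$ is injective on no neighborhood of $P$. Then there are $A_k\ne B_k$, both tending to $P$, with equal images. Along a subsequence, $(A_k-B_k)/\|A_k-B_k\|_F$ tends to some $H\ne0$. If $u_\ell$ lies on none of the $p_j^\perp$, then $A\mapsto\gamma_A(u_\ell)$ is continuously differentiable near $P$, so $D_{P,H}(u_\ell)=0$. Hence $Z_{P,H}$ contains every $u_\ell$. By Lemma 2, this happens only for a null set of designs when $L\ge(2m-1)n$.

**Necessity.** Adding directions preserves local identifiability, so by Fubini's theorem we may take $L=(2m-1)n-1$. Partition the indices into sets $S_1,\dots,S_n$ of size $m-1$ and a set $R$ of size $mn-1$.

Say that a design is in *general position* if any $m$ of its vectors are independent. For such a design, let $p_j$ be the normalized cross product of the vectors $u_\ell$, $\ell\in S_j$. Then $p_j^\top u_\ell=0$ exactly when $\ell\in S_j$. Consequently $P(U)=(p_1,\dots,p_n)$ is a dictionary. It depends continuously and definably on $U$.

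For $\eta>0$, let $\mathcal B_\eta$ be the set of designs in general position for which $\Phi_U$ is not injective on the open $\eta$-ball around $P(U)$. This set is definable. We show that it is dense. Then it has full measure by (D1), and so does $\bigcap_k\mathcal B_{1/k}$, which proves the theorem.

Fix $U$ in general position and put $P=P(U)$. Take open balls $O_\ell$ centered at the $u_\ell$, as small as we wish and such that:

- the closure of $O_\ell$ misses $p_j^\perp$ whenever $\ell\notin S_j$;
- every $U'\in\prod_\ell O_\ell$ is in general position and has $\|P(U')-P\|_F<\eta/2$.

The equations

$$\int_{O_\ell}D_{P,H}(u)\,du=0,\qquad\ell\in R,$$

are $mn-1$ linear conditions on $H$, so they have a nonzero solution. By Lemma 1, $D_{P,H}$ vanishes identically on no ball. It therefore takes both signs in $O_\ell$ for each $\ell\in R$.

This property survives small changes of $H$. We may thus also assume that $h_j^\top u_\ell\ne0$ for all $j$ and all $\ell\in S_j$. For such $\ell$,

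$$D_{P,H}(u_\ell+tp_j)=\psi(t)\,h_j^\top u_\ell+O(1)\qquad(t\to0).$$

Since $\alpha<1$, this is unbounded above and below.

So $D_{P,H}$ takes both signs in every $O_\ell$, at points off the hyperplanes. By (3), the continuous function $\gamma_{P+tH}-\gamma_P$ does too, for all small $t>0$. Fix such a $t$ with $\|tH\|_F<\eta/2$, and choose a zero $u'_\ell\in O_\ell$ for each $\ell$. The design $U'$ belongs to $\mathcal B_\eta$. □

## C. Proof of Theorem 3

Assume $1<\alpha<2$. The first lemma shows that a cluster of atoms creates sign changes along a hyperplane while approximating a prescribed function away from it.

**Lemma 3** *Let $k\ge2$, let $p$ be a unit vector, and let*

$$Q(u)=(p^\top u)(h^\top u)+\sum_{i=1}^{k-1}(q_i^\top u)(r_i^\top u), \tag{7}$$

*where $q_i\in p^\perp$ and $q_1\ne0$. There are functions $D_\epsilon$, each a sum of $k$ dipoles, such that as $\epsilon\downarrow0$:*

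*(a) $D_\epsilon(u)\to|p^\top u|^{\alpha-2}Q(u)$ uniformly on compact sets disjoint from $p^\perp$;*

*(b) on every open ball meeting $p^\perp$, $\sup D_\epsilon\to+\infty$ and $\inf D_\epsilon\to-\infty$.*

*Proof:* Consider the error of the trapezoidal rule for $\psi$:

$$\begin{aligned}T(s,a)&=\int_s^{s+a}\psi(t)\,dt-\frac a2\big(\psi(s)+\psi(s+a)\big)\\&=\psi(s+a)\Big(\frac{s+a}\alpha-\frac a2\Big)-\psi(s)\Big(\frac s\alpha+\frac a2\Big).\end{aligned}$$

It is positively homogeneous of degree $\alpha$. For $|s|>|a|$, there is a $\xi$ between $s$ and $s+a$ with

$$T(s,a)=-a^3\psi''(\xi)/12. \tag{8}$$

Writing $s=p^\top u$ and $a_i=q_i^\top u$, define

$$D_\epsilon(u)=\psi(s)\,h^\top u+\sum_{i=1}^{k-1}\frac{\psi(s+\epsilon a_i)-\psi(s)}{(\alpha-1)\epsilon}\,r_i^\top u+\epsilon^{-5/2}\,T(s,\epsilon a_1).$$

Dipoles with a common base add to a single dipole. Hence $D_\epsilon$ is a sum of $k$ dipoles, based at $p$ and at the points $p+\epsilon q_i$. On compact sets disjoint from $p^\perp$, the last term is $O(\epsilon^{1/2})$ by (8). Since $\psi'(s)=(\alpha-1)|s|^{\alpha-2}$, (a) follows.

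For (b), choose $v\in p^\perp$ in the ball with $a:=q_1^\top v\ne0$. For $\sigma=\pm2|a|$, homogeneity gives

$$D_\epsilon(v+\epsilon\sigma p)=\epsilon^{\alpha-5/2}\,T(\sigma,a)+O(\epsilon^{\alpha-2}).$$

The function $\psi''$ is negative on $(0,\infty)$ and positive on $(-\infty,0)$. By (8), the two values of $T(\sigma,a)$ are nonzero and have opposite signs. □

To exploit the freedom in $q_1,q_2$ when $k=3$, we let them range over the smooth complex quadric

$$Y=\{[z]\in\mathbb{CP}^{d-1}:z^\top z=0\},\qquad d=m-1 .$$

For $[z]\in Y$, the real and imaginary parts of $z$ are nonzero and orthogonal. Let $\lambda$ be the tautological complex line bundle on $Y$. Let $\lambda_j$ be its pullback to the product $Y^g$ from the $j$th factor. Note that $b$ is the number of binary ones of $d-2$.

The next lemma applies the spinor integrality method of Atiyah & Hirzebruch (1959b) and Mayer (1965).

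**Lemma 4** *Let $N$ be a real vector bundle on $Y^g$ such that $N\oplus\bigoplus_{j=1}^g\lambda_j^{\oplus d}$ is stably trivial as a real bundle. Then $\operatorname{rank}N\ge2g(d-3-b)$.*

*Proof:* We may assume $g\ge1$ and $d\ge4$, since otherwise the bound is trivial. We use two classical facts.

First, let $N$ be an oriented bundle of rank $2r$ or $2r+1$, and let $c$ be an integral lift of $w_2(N)$. Then $N$ has a complex spinor bundle $\Delta$ with

$$\operatorname{ch}\Delta=2^re^{c/2}\prod_i\cosh(t_i/2),$$

where $\prod_i(1+t_i^2)$ is the rational Pontryagin class of $N$ (see Lawson & Michelsohn, 1989, §III.11 and Appendix D).

Second, for every topological complex vector bundle $\Xi$ on a compact complex manifold $X$, the number $\int_X\operatorname{ch}(\Xi)\operatorname{td}(X)$ is an integer (Atiyah & Hirzebruch, 1959a).

Put $x_j=-c_1(\lambda_j)$ and $r=\lfloor\operatorname{rank}N/2\rfloor$. By hypothesis, $N$ is orientable, $c=-d\sum_jx_j$ lifts $w_2(N)$, and the Pontryagin class of $N$ is $\prod_j(1+x_j^2)^{-d}$. Therefore

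$$\operatorname{ch}\Delta=2^r\prod_{j=1}^g\Big(\frac{1+e^{x_j}}2\Big)^{-d}.$$

Take $\Xi=\Delta\otimes\bigotimes_j\lambda_j^{\otimes(d-3)}$. It follows that $2^rI^g$ is an integer, where $x=-c_1(\lambda)$ and

$$I=\int_Ye^{(3-d)x}\Big(\frac{1+e^x}2\Big)^{-d}\operatorname{td}(Y).$$

Since $Y$ is a hypersurface of degree two,

$$\int_Yx^{d-2}=2,\qquad \operatorname{td}(Y)=\Big(\frac x{1-e^{-x}}\Big)^d\,\frac{1-e^{-2x}}{2x}.$$

Substituting $y=e^x-1$, we obtain

$$\begin{aligned}I&=\operatorname*{Res}_{x=0}\ e^{(3-d)x}\Big(\frac{1+e^x}2\Big)^{-d}\frac{1-e^{-2x}}{(1-e^{-x})^d}\,dx\\&=\operatorname*{Res}_{y=0}\ \frac{2\,(1+y/2)^{1-d}}{y^{d-1}}\,dy=(-1)^d\,2^{3-d}\binom{2d-4}{d-2}.\end{aligned}$$

By Legendre's formula, the exponent of $2$ in this binomial coefficient is $b$. Integrality of $2^rI^g$ gives $r\ge g(d-3-b)$. □

We now prove the theorem. As in Appendix B, we may take $L=L_0-1$. The set of designs that are not identifying is definable, so it suffices to show that it is dense. Fix a design $U$ in general position.

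**Step 1: placing the clusters.** Split the $n$ atoms into $n_k$ blocks of size $k$, for $k=1,2,3$. Let $k_j$ be the size of block $j$.

To the blocks with $k_j\ge2$, assign disjoint sets $S_j$ of $m-1$ indices, and let $p_j$ be a unit normal to the corresponding directions. The set $R$ of remaining indices has size

$$|R|=n_1m+n_2(2m-1)+n_3(5m-11-2b)-1, \tag{9}$$

which is positive because $b\le m-3$. For the blocks with $k_j=1$, put $S_j=\emptyset$ and choose the unit vectors $p_j$ generically.

The $p_j$ are then pairwise independent, and $p_j^\top u_\ell=0$ exactly when $\ell\in S_j$. Take arbitrarily small open balls $O_\ell$ centered at the $u_\ell$, with the closure of $O_\ell$ missing $p_j^\perp$ whenever $\ell\notin S_j$.

**Step 2: a bundle of quadratic forms.** We assign to each block a space $V_j$ of quadratic forms on $\mathbb R^m$. It contains the $m$-dimensional space of forms $(p_j^\top u)(h^\top u)$, and equals this space if $k_j=1$. These forms vanish on $p_j^\perp$. The forms added below depend only on the projection of $u$ to $p_j^\perp$, so the sums are direct.

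If $k_j=2$, fix a nonzero $q\in p_j^\perp$ and add the forms $(q^\top u)(r^\top u)$ with $r\in p_j^\perp$. Then $\dim V_j=2m-1$.

If $k_j=3$, use an orthonormal basis to identify the complexification of $p_j^\perp$ with $\mathbb C^d$. For $[z]\in Y$, add the image of the real-linear map

$$\lambda_{[z]}\otimes_{\mathbb C}\mathbb C^d\ni z\otimes w\longmapsto\operatorname{Re}\big[(z^\top u)(w^\top u)\big].$$

An element of the kernel satisfies $(z^\top u)(w^\top u)=-(\bar z^\top u)(\bar w^\top u)$. Since $z$ and $\bar z$ are independent, unique factorization gives $w=c\bar z$ with $c+\bar c=0$. The kernels thus form a trivial real line bundle, spanned by the section $iz\otimes\bar z/\|z\|^2$. Hence the spaces $V_j$ form a real bundle over $Y$ of rank $m+2d-1=3m-3$, stably isomorphic to $\lambda^{\oplus d}$.

When $k_j\ge2$, every element of $V_j$ has the form (7) with $k=k_j$. For $k_j=3$, take $q_1=\operatorname{Re}z$ and $q_2=\operatorname{Im}z$.

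Let $E=\bigoplus_jV_j$ be the external direct sum. It is a bundle over $Y^{n_3}$, stably isomorphic to $\bigoplus_{j=1}^{n_3}\lambda_j^{\oplus d}$. By (9),

$$|R|-\operatorname{rank}E=2n_3(d-3-b)-1. \tag{10}$$

**Step 3: sign changes in the balls indexed by $R$.** To an element $(Q_j)$ of $E$, associate

$$F(u)=\sum_j|p_j^\top u|^{\alpha-2}Q_j(u).$$

The integrals $\big(\int_{O_\ell}F\big)_{\ell\in R}$ define a bundle map from $E$ to the trivial bundle of rank $|R|$. Suppose it were injective on every fiber. The orthogonal complement of its image would then satisfy the hypothesis of Lemma 4 with $g=n_3$, and would have the rank (10). This contradicts the lemma.

So some nonzero $(Q_j)$ makes all these integrals vanish. By Lemma 1, the corresponding $F$ vanishes identically on no ball. It therefore takes both signs in $O_\ell$ for each $\ell\in R$.

**Step 4: sign changes in all the balls.** Replace each term of $F$ with $k_j\ge2$ by the function $D_\epsilon$ from Lemma 3. The terms with $k_j=1$ are already dipoles. The result is a sum of $n$ dipoles, that is, a function $D_{P,H}$.

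For small $\epsilon$, it takes both signs in each $O_\ell$ with $\ell\in R$, by (a). If $\ell\in S_j$, the blocks other than $j$ stay bounded on $O_\ell$ by (a), so (b) gives both signs there as well. Fix such an $\epsilon$.

By (3), $\gamma_{P+tH}-\gamma_P$ takes both signs in every $O_\ell$ for small $t>0$. This involves finitely many strict inequalities, so we can perturb $P+tH$ and $P$ to dictionaries $A$ and $B$ with the same property. They are inequivalent, since $\gamma_A\ne\gamma_B$. By continuity, $\gamma_A-\gamma_B$ has a zero $u_\ell'$ in every $O_\ell$. The design $U'$ is not identifying, which proves density and hence the bound (4).

Finally, $(n_1,n_2,n_3)=(n-2,1,0)$ gives $L_0=mn+m-2>mn$. Taking $n_3=\lfloor n/3\rfloor$, with any remaining atoms in a single block, gives $L_0\ge2mn-m-n(4+\frac23b)$. Since $b\le\log_2m$, the last assertion follows. □

## References

Amir, T., Gortler, S. J., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2306.06529.

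Atiyah, M. F. and Hirzebruch, F. Riemann–Roch theorems for differentiable manifolds. *Bulletin of the American Mathematical Society*, 65:276–281, 1959a.

Atiyah, M. F. and Hirzebruch, F. Quelques théorèmes de non-plongement pour les variétés différentiables. *Bulletin de la Société Mathématique de France*, 87:383–396, 1959b.

Balan, R., Casazza, P., and Edidin, D. On signal reconstruction without phase. *Applied and Computational Harmonic Analysis*, 20(3):345–356, 2006.

Blagojević, P. V. M., Cohen, F. R., Crabb, M. C., Lück, W., and Ziegler, G. M. *Equivariant Cohomology of Configuration Spaces Mod 2: The State of the Art*. Springer, 2021. arXiv:2004.12350.

Dym, N. and Gortler, S. J. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

Heinosaari, T., Mazzarella, L., and Wolf, M. M. Quantum tomography under prior information. *Communications in Mathematical Physics*, 318:355–374, 2013.

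Lawson, H. B. and Michelsohn, M.-L. *Spin Geometry*. Princeton University Press, 1989.

Li, Z. Resolution of Vinzant's conjecture on phase retrieval injectivity. arXiv:2606.17922, 2026.

Mayer, K. H. Elliptische Differentialoperatoren und Ganzzahligkeitssätze für charakteristische Zahlen. *Topology*, 4:295–313, 1965.

Pad, P., Salehi, F., Celis, E., Thiran, P., and Unser, M. Dictionary learning based on sparse distribution tomography. In *Proceedings of the 34th International Conference on Machine Learning*, PMLR 70, 2017.

Sontag, E. D. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Vinzant, C. A small frame and a certificate of its injectivity. In *International Conference on Sampling Theory and Applications*, 2015.

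Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.
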